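# Robust Estimation of Linear Time Series and Spatial Models with Unknown Innovation Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust estimators of autocovariances and wavelet variances are usually calibrated at the Gaussian distribution and can be inconsistent away from it. We show that this calibration can be avoided for sums of independent linear random fields whose filters decay exponentially and whose innovations have a finite moment of some positive order. From $N$ observations, a fraction $\epsilon$ of which is replaced by an adversary, one statistic recovers a nonnegative combination of the autocorrelation functions of the components with error $\epsilon+N^{-1/2}$, up to logarithmic factors. It can be computed in nearly linear time. For nondegenerate innovations, it gives the same rate for the autocorrelation function of a single linear field and for the parameters of stably identified latent models. On clean data with finite fourth moments, it loses no asymptotic efficiency relative to the sample autocovariances. If spectral densities are bounded away from zero, Gaussian innovations are least favourable in this class, up to logarithmic factors, for estimating any feature of the filters. For stably identified sums of ARMA processes with a moment of order greater than one, a variant attains $\epsilon+N^{-1/2}$ without logarithms.

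**Keywords and phrases:** Generalized Method of Wavelet Moments, Latent Models, Adversarial Contamination, Heavy Tails, Characteristic Function.

## 1. Introduction

Dependence in a time series or a spatial field is usually estimated through second moments, which a few outliers can ruin. The usual remedy is to replace each variance by a robust measure of scale. Guerrier and Molinari (2016) do this for the Wavelet Variance (WV). They obtain a fast and robust version of the Generalized Method of Wavelet Moments (GMWM) of Guerrier et al. (2013), which covers *latent* models, that is, sums of independent unobserved components. They count the treatment of non-Gaussian data among its advantages. However, a robust scale estimates a variance only after a correction that depends on the distribution of the wavelet coefficients (see Guerrier et al., 2022). This distribution is unknown and changes from one scale to the next. Proposition 4.1 shows how much this can matter: an AR(1) model fitted to two robust wavelet scales of bounded, independent data can have a coefficient arbitrarily close to any given value in $(0,1)$.

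Better estimates of the second moments do not solve the problem. Suppose that a fraction $\epsilon$ of the data can be replaced and that only $p>2$ moments are bounded. A variance then cannot be estimated with error of smaller order than $\epsilon^{1-2/p}$, because a fraction $\epsilon$ of values of size $\epsilon^{-1/p}$ may be either true or false. For $p\le2$ it cannot be estimated at all. The question is whether dependence can still be estimated as well as in the Gaussian case.

We show that it can, up to logarithms, for sums of independent linear fields with exponentially decaying filters and innovations that have a moment of some positive order. With error nearly of order $\epsilon+N^{-1/2}$, we recover the autocovariance of a field with the *same filters* and different component variances. This is all that a second-order method needs in order to estimate the filters. For nondegenerate innovations and spectral densities bounded away from zero, it follows that any feature of the filters that can be estimated robustly in the Gaussian model can be estimated almost as well in the whole class. To our knowledge, no earlier estimator is both consistent over this class and has an error nearly linear in $\epsilon$, even for the autocorrelation function of one linear process.

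The starting point comes from blind source separation (Yeredor, 2000, 2002; Goyal et al., 2014). The Hessian of the log characteristic function of a linear mixture looks like a covariance matrix in which each source has been given a new weight. We average this Hessian over frequencies drawn from a spherical Laplace distribution. The average gives essentially the same weight to all the innovations of one component, makes that weight nonnegative, and is a bounded function of the data. Related work is discussed in Appendix A.

Section 2 defines the statistic and gives its robustness, efficiency and cost. Section 3 gives the minimax results, Section 4 applies them to some common models, and Section 5 concludes. All proofs are in Appendix B.

## 2. A Robust Autocovariance for Random Fields

Let $I=\{1,\ldots,n\}^d$ and $N=n^d$. We write $|r|$ for the maximum norm of $r\in\mathbb Z^d$ and $\|\cdot\|$ for the Euclidean norm. The clean field is

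$$X_t=\mu+\sum_{k=1}^K\sum_{r\in\mathbb Z^d}a_k(t-r)\,\xi_{k,r}. \tag{2.1}$$

We observe an *$\epsilon$-contamination* of it, meaning any random array $(Y_t)_{t\in I}$ that differs from $X$ at no more than $\epsilon N$ sites. The sites and the new values may depend on the whole of $X$. For constants $\delta\in(0,1]$, $\beta>0$ and $M\ge1$, we use the following conditions:

**(C1)** The $\xi_{k,r}$ are independent, their law depends only on $k$, and $\mathbb E|\xi_{k,0}|^\delta\le M$.

**(C2)** $\sum_ra_k(r)^2=1$ and $|a_k(r)|\le Me^{-\beta|r|}$.

**(C3)** $\mathbb P(|\zeta_k|\ge1/M)\ge1/M$, where $\zeta_k$ is the difference of two independent copies of $\xi_{k,0}$.

Condition **(C1)** allows skewed, discrete and infinite-mean innovations. Condition **(C2)** requires neither causality nor invertibility. Condition **(C3)** says that component $k$ is really present, and we state for which components it is needed. Models with a random walk can be differenced first, which multiplies $\epsilon$ by a constant. The autocorrelation function of component $k$ is

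$$\rho_k(h)=\sum_ta_k(t)a_k(t+h).$$

It is defined whether or not the variance is finite.

Fix $A\ge3d/\delta$ and an integer $1\le R\le n/4$. Put

$$V=\{r:|r|\le R\},\qquad s=R^{-A},\qquad T=\{t:t+V\subset I\}.$$

For $u\in\mathbb R^V$, the empirical characteristic function of the windows $Y_{t+V}=(Y_{t+r})_{r\in V}$ is

$$\hat\varphi(u)=\frac1{|T|}\sum_{t\in T}\exp\big(i\langle u,Y_{t+V}\rangle\big).$$

Let $g$ be a standard normal vector in $\mathbb R^V$ and $v$ an independent standard exponential variable. Let $\mathbb E_*$ denote integration over $(g,v)$ only, and set $u=s\sqrt{2v}\,g$. With $\ell(z)=\min\{-\log|z|,1\}$, define

$$\hat\gamma(h)=\mathbb E_*\big[\kappa_h\,\ell(\hat\varphi(u))\big],\qquad \kappa_h=\mathbf 1\{v\ge e^{-R}\}\,\frac{g_0g_h-\mathbf 1\{h=0\}}{2s^2v}, \tag{2.2}$$

for $h\in V$, and $\hat\gamma(h)=0$ otherwise. The statistic does not use $K$, the filters or the innovation laws. Constants below depend only on $d,K,\delta,\beta,M$, the tuning constants, and the fixed features of the model under discussion.

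**Theorem 2.1.** *Assume (C1) and (C2), and let $B=2A+2d+1$. There are numbers $\lambda_k\ge0$, each depending only on $s$ and the law of $\xi_{k,0}$, such that for every $\epsilon$-contamination*

$$\mathbb E\,\Big\|\hat\gamma-\sum_{k=1}^K\lambda_k\rho_k\Big\|_1\le CR^B\big(\epsilon+N^{-1/2}\big)+Ce^{-c_0R}.$$

*If (C3) holds for component $k$, then $\lambda_k\ge\lambda_*:=1/(4M^3)$.*

Write $\tau=\epsilon+N^{-1/2}$, assume $\tau\le1/2$, and fix $A'\ge1/c_0$. For $n$ larger than a constant, the choice $R=\lceil A'\log(1/\tau)\rceil$ gives

$$\mathbb E\,\Big\|\hat\gamma-\sum_k\lambda_k\rho_k\Big\|_1\le C\tau\log^B(1/\tau). \tag{2.3}$$

If no bound on $\epsilon$ is known, the choice $R=\lceil A'\log N\rceil$ gives $C\tau\log^BN$. The two corollaries below use the first choice. The norm sums over all lags, so it also controls the spectral density uniformly.

**Corollary 2.1.** *Let $K=1$, assume (C1) to (C3), and put $\hat\rho=\hat\gamma/\max\{\hat\gamma(0),\lambda_*\}$. Then $\mathbb E\|\hat\rho-\rho_1\|_1\le C\tau\log^B(1/\tau)$.*

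For a parametric latent model, suppose that $\rho_k=\rho_k(\theta)$ for some $\theta\in\Theta$. Let $\nu[\gamma]\in\mathbb R^J$ be a fixed linear function of finitely many autocovariances. The main example is the WV, $\nu_j[\gamma]=\sum_{r,r'}h_{j,r}h_{j,r'}\gamma(r-r')$, for wavelet filters $(h_{j,r})$. Put $\nu(\theta,\lambda)=\nu[\sum_k\lambda_k\rho_k(\theta)]$. For a fixed positive definite $\Omega$, the GMWM based on $\hat\gamma$ is

$$(\hat\theta,\hat\lambda)=\operatorname*{argmin}_{\theta\in\Theta,\ \lambda\ge0}\ \big(\nu[\hat\gamma]-\nu(\theta,\lambda)\big)^T\Omega\,\big(\nu[\hat\gamma]-\nu(\theta,\lambda)\big). \tag{2.4}$$

Minimization to within $1/N$ is enough. Let $\mathcal K$ be the set of $k$ for which $\rho_k$ depends on $\theta$. We call the model *stably identified* if the following holds:

**(C4)** $\|\nu(\theta,\lambda)-\nu(\theta',\lambda')\|\ge\|\theta-\theta'\|/M$ for all $\theta,\theta'\in\Theta$ and all $\lambda,\lambda'\ge0$ with $\lambda_k\ge1$ for $k\in\mathcal K$.

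This condition concerns only the second-order model and does not involve the innovations. Section 4.1 verifies it in examples.

**Corollary 2.2.** *Assume (C1), (C2), (C4), and (C3) for $k\in\mathcal K$. Then $\mathbb E\|\hat\theta-\theta\|\le C\tau\log^B(1/\tau)$.*

Robustness has no first-order cost on clean data. Let $\tilde\gamma(h)$ be the sample autocovariance, normalized by the number of pairs.

**Theorem 2.2.** *Fix a field satisfying (C1) and (C2), whose innovations have variances $\sigma_k^2$ and finite fourth moments. Let $\epsilon=0$ and $R=\lceil A'\log N\rceil$. Then $\lambda_k\to\sigma_k^2$ and, for each fixed $h$,*

$$\hat\gamma(h)=\tilde\gamma(h)+\sum_k(\lambda_k-\sigma_k^2)\rho_k(h)+o_p(N^{-1/2}).$$

*Let $\Psi$ be a function of finitely many autocovariances that is continuously differentiable near $\sum_k\sigma_k^2\rho_k$. If $\Psi(\sum_k\lambda'_k\rho_k)$ is constant for $\lambda'$ near $(\sigma_k^2)_k$, then $\Psi(\hat\gamma)-\Psi(\tilde\gamma)=o_p(N^{-1/2})$.*

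Thus $\hat\rho(h)$ has the same limit distribution as the sample autocorrelation. Likewise, $\hat\theta$ has the same limit distribution as the classical GMWM wherever that estimator is a smooth function of the WV.

Although (2.2) is a high-dimensional integral, it can be evaluated quickly.

**Proposition 2.1.** *For every data set and every power of two $S\ge2$, a randomized algorithm with $O(SR^d\log S)$ operations returns $\check\gamma$ such that $\mathbb E\|\check\gamma-\hat\gamma\|_1\le CR^B(S^{-1}\log S)^{1/2}$.*

For $R=O(\log N)$ and $S$ of order $N\log^{2B+2}N$, this error is $o(N^{-1/2})$. The results above therefore hold for a statistic that costs $N$ times a power of $\log N$.

## 3. Minimax Rates

### *3.1. General Time Series and Spatial Models*

The rate $\tau$ cannot be improved, even for Gaussian data. We use the convention $f(\omega)=\sum_h\gamma(h)e^{-i\langle h,\omega\rangle}$ for spectral densities, and $f_k$ denotes the spectral density of $\rho_k$.

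**Proposition 3.1.** *Suppose that a model contains centred Gaussian fields indexed by $x\in[0,x_0]$, with spectral densities $f^x\ge1/M$ such that $\|f^x-f^0\|_\infty\le Mx$. Suppose that the values of the quantity of interest at $0$ and at $x$ are at least $x/M$ apart. Then, for $\tau\le1/2$, every estimator has error at least $c\tau$ with probability at least $1/4$ under some $\epsilon$-contamination of one of these fields.*

For Corollary 2.1 one can take filters with two coefficients, proportional to $1$ and $x$, provided that $M$ is large enough for the class to contain these fields.

The comparison with the Gaussian case extends to models that are singular, overparametrized or infinite-dimensional. Let $\mathcal A$ be any set of tuples $a=(a_1,\ldots,a_K)$ that satisfy **(C2)** and $\sum_kf_k\ge1/M$. Let $D$ be any pseudometric on $\mathcal A$. Define $\mathcal R(N,\epsilon)$ as the infimum of the numbers $r$ for which some estimator satisfies

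$$\mathbb P\{D(\hat a,a)\le r\}\ge3/4$$

for all $a\in\mathcal A$, all $\epsilon$-contaminations, and all innovations satisfying **(C1)** and **(C3)** for every $k$. Define $\mathcal R_G(N,\epsilon)$ in the same way for centred Gaussian innovations with unknown variances of at least $\lambda_*$.

**Theorem 3.1.** *There are constants $C$ and $n_0$, not depending on $\mathcal A$ or $D$, with the following property. If $n\ge n_0$, $\tau\le1/2$ and $\mathcal L=C\log^B(1/\tau)$, then for every cube with $N'\le N/\mathcal L^2$ sites,*

$$\mathcal R(N,\epsilon)\le2\,\mathcal R_G(N',\mathcal L\epsilon).$$

Not knowing the innovation laws therefore costs at most a logarithmic factor in the sample size and in the contamination level.

### *3.2. Sums of ARMA Processes*

The logarithms arise because the window must grow to contain the filters. They can be avoided when the filters $a_k(\theta)$ become finite after a further filtering:

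**(C5)** $\Theta$ is bounded, and there are an integer $q$ and filters $P_\theta$ such that $P_\theta$ and every $P_\theta*a_k(\theta)$ vanish outside $\{|r|\le q\}$. Moreover, $\|P_\theta-P_{\theta'}\|_1\le M\|\theta-\theta'\|$, and the transfer function of $P_\theta$ has modulus between $1/M$ and $M$.

For a sum of ARMA processes, $P_\theta$ is the product of the autoregressive polynomials. The condition holds if their coefficients are Lipschitz on a bounded $\Theta$ and their roots stay away from the unit circle.

**Theorem 3.2.** *Assume (C1) to (C5), with (C2) holding for all $\theta$ and (C3) for all $k$. Assume also that $\mathbb E|\xi_{k,0}|^p\le M$ for some $p\in(1,2]$. There is an estimator $\hat\theta$, not depending on $\epsilon$, such that for each $\alpha\in(0,1)$, all $N\ge N_0(\alpha)$ and every $\epsilon$-contamination,*

$$\mathbb P\big\{\|\hat\theta-\theta\|>C(\epsilon+N^{-1/2}/\alpha)\big\}\le\alpha .$$

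*The constants are uniform over $\theta$ and over the innovation laws.*

Whenever Proposition 3.1 also applies, the minimax rate is exactly $\epsilon+N^{-1/2}$, although the variances may be infinite.

## 4. Applications

### *4.1. Application to Latent Models*

Suppose that $\rho_k$ depends on a scalar $\theta_k$ in a compact interval, and that $\nu_k(\theta_k)=\nu[\rho_k(\theta_k)]$ is continuously differentiable. Write $\nu_k[\theta_k,\theta_k']$ for its divided difference. Then

$$\nu(\theta,\lambda)-\nu(\theta',\lambda')=\sum_k(\lambda_k-\lambda_k')\,\nu_k(\theta_k')+\sum_{k\in\mathcal K}\lambda_k(\theta_k-\theta_k')\,\nu_k[\theta_k,\theta_k'].$$

By compactness, **(C4)** holds for some $M$ if the vectors on the right are always linearly independent.

Take $\rho_k(h)=\theta_k^{\|h\|}$ for all $k$, which gives sums of AR(1) processes or of exponential spatial models. Alternatively, take $\rho_k(h)=\theta_k^{\|h\|^2}$ for all $k$, which gives sums of models with Gaussian covariance function. Let the $\theta_k$ range over disjoint compact subintervals of $(0,1)$, and let $\nu$ list the lags $0,\ldots,2K-1$ along one axis. A linear dependence would give a nonzero polynomial with $2K$ monomials and $2K$ positive zeros, counted with multiplicity. Descartes' rule of signs excludes this. An additional white noise component only requires one more lag.

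On the lattice, these spectral densities are positive and analytic, so the Fourier coefficients of their square roots are filters satisfying **(C2)**. Corollary 2.2 thus covers non-Gaussian versions of the spatial models of Guerrier and Molinari (2016). Theorem 3.2 covers sums of AR(1) processes and white noise, the type of model used for inertial sensors.

### *4.2. Application to Structured Outliers*

Several classical outlier types (Fox, 1972; Tsay, 1988) are themselves of the form (2.1) when their times and sizes are independent and identically distributed, and independent of the signal. Innovation outliers only change the law of $\xi_{k,0}$. Additive outliers form a white noise component, transient changes form a component with a geometric filter, and level shifts become additive outliers after differencing.

Suppose that the model includes the relevant component and the conditions of Corollary 2.2 hold. Then these outliers do not count towards $\epsilon$, and $\hat\theta$ is consistent however frequent they are.

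### *4.3. Application to Spurious Dependence*

Let $\mathcal S$ be a scale-equivariant functional of a distribution that is positive and weakly continuous at the symmetric stable laws. The median absolute deviation is an example. Let $W_1,W_2$ be the Haar wavelet coefficients at the first two scales.

**Proposition 4.1.** *Fit an AR(1) model by matching its first two Haar wavelet variances to $\mathcal S(W_1)^2$ and $\mathcal S(W_2)^2$. As the data range over uncontaminated sequences of independent, identically distributed, bounded symmetric variables, the population values of the fitted coefficient come arbitrarily close to every point of $(0,1)$.*

For independent Cauchy data the fitted coefficient is $(\sqrt{17}-3)/2\approx0.56$. On a precipitation series, Guerrier and Molinari (2016) report a robust autoregressive estimate of $0.40$ against a classical one of $0.07$. We have not reanalysed those data, but the proposition shows that such a gap need not come from outliers. By Corollary 2.1, $\hat\rho$ is free of this effect.

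## 5. Conclusion

For sums of linear fields satisfying **(C1)** to **(C3)**, robust estimation of dependence needs no Gaussian calibration and no knowledge of the innovation laws. The weights $\lambda_k$ are not the variances of the components, and under these conditions they cannot be, for the reason given in Section 1.

The results are theoretical. The exponent $B$ is large and has not been optimized, and we make no claim about performance at moderate sample sizes. We do not know whether logarithmic factors are necessary outside the setting of Theorem 3.2. Long memory and nonlinear fields are not covered.

## Appendix A: Short literature review

The robust autocovariance of Ma and Genton (2000), analysed by Lévy-Leduc et al. (2011), and the robust WV of Mondal and Percival (2012) are calibrated for Gaussian processes. Montañés and Ruiz (2026) give a recent proposal based on ratios. Xu et al. (2026) estimate the true autocovariances of heavy-tailed series under moment conditions; under contamination, any such estimator faces the limit described in Section 1. Without outliers, Davis and Resnick (1986) showed that the sample autocorrelation still estimates $\rho_1$ for innovations of infinite variance with regularly varying tails.

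For a single ARMA process, the methods of Bustos and Yohai (1986), Muler et al. (2009) and Velasco (2022) do not require Gaussian innovations. They work with residuals, whereas the innovations of a latent model cannot be recovered by filtering. Bhatia et al. (2016) and Ruwanpathirana and Tyagi (2026) give finite-sample bounds for corrupted autoregressions with Gaussian innovations.

Our construction is closest to work on blind identification. Yeredor (2000, 2002) introduced Hessians of the log characteristic function for this purpose, and Eidinger and Yeredor (2005) applied them to time-lagged observations. Goyal et al. (2014) evaluate such derivatives at random Gaussian frequencies and give sample bounds for independent observations. These works identify the mixing coefficients of non-Gaussian sources and do not treat adversarial contamination. Bahmani (2020) uses the boundedness of the empirical characteristic function for robust estimation of a mean. What is added here is the Laplace average, which gives nonnegative weights without moment or non-Gaussianity conditions, together with the resulting theory. The minimum distance argument for Theorem 3.1 follows Donoho and Liu (1988).

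## Appendix B: Proofs

Throughout, $m=|V|\le(3R)^d$, and $\operatorname{poly}(R)$ denotes a quantity bounded by $CR^C$. On the closed unit disc, $\ell$ takes values in $[0,1]$, is $e$-Lipschitz, and vanishes at $1$. Let $\Xi$ have density $e^{-|x|}/2$. Each $\sqrt{2v}\,g_r$ has the law of $\Xi$, since both have characteristic function $1/(1+x^2)$.

### *B.1. Two Lemmas*

**Lemma B.1.** *Let $\psi$ be measurable with $|\psi(x)|\le C\min(1,|x|^\delta)$. Let $w\in\mathbb R^V$ be nonzero and $b=s\|w\|$. Put $G(v)=\mathbb E\psi(b\sqrt{2v}Z)$, with $Z$ standard normal. For $h\in V$ and $\eta\ge0$,*

$$\mathbb E_*\Big[\mathbf 1\{v\ge\eta\}\frac{g_0g_h-\mathbf 1\{h=0\}}{2s^2v}\,\psi(\langle w,u\rangle)\Big]=\frac{w_0w_h}{b^2}\int_\eta^\infty G'(v)e^{-v}\,dv .$$

*For $\eta=0$ the integral on the right equals $\mathbb E\psi(b\Xi)$.*

*Proof.* Take $Z=\langle w,g\rangle/\|w\|$. Then

$$\mathbb E[g_0g_h-\mathbf 1\{h=0\}\mid Z]=\frac{w_0w_h}{\|w\|^2}(Z^2-1).$$

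Differentiating the normal density in its variance gives $G'(v)=\mathbb E[(Z^2-1)\psi(b\sqrt{2v}Z)]/(2v)$, which proves the identity. We have $G(0+)=0$ and $G'(v)=O(v^{\delta/2-1})$. Integration by parts then gives $\int_0^\infty G'e^{-v}dv=\int_0^\infty Ge^{-v}dv=\mathbb E\psi(b\Xi)$. $\square$

The next inequality is standard (see El Machkouri et al., 2013).

**Lemma B.2.** *Let $F$ be a square integrable function of the innovations, with translates $F_t$. Let $\Delta_{k,r}$ be the $L^2$ norm of the change in $F$ when $\xi_{k,r}$ is replaced by an independent copy. For every finite $T\subset\mathbb Z^d$,*

$$\Big\|\sum_{t\in T}(F_t-\mathbb EF)\Big\|_{L^2}\le|T|^{1/2}\sum_{k,r}\Delta_{k,r}.$$

*Proof.* By the Efron–Stein inequality, the variance is at most $\sum_{k,r}(\sum_{t\in T}\Delta_{k,r-t})^2$. Apply Young's convolution inequality. $\square$

### *B.2. Proof of Theorem 2.1*

Let $\varphi$ be the characteristic function of $X_V$ and $\varphi_k$ that of $\xi_{k,0}$. Put $L_k=\ell\circ\varphi_k$ and $w_{k,t}=(a_k(t+r))_{r\in V}$. The coefficient of $\xi_{k,-t}$ in $\langle u,X_V\rangle$ is $\langle w_{k,t},u\rangle$. Independence therefore gives

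$$\ell(\varphi(u))=\min\{\Lambda(u),1\},\qquad\Lambda(u)=\sum_{k,t}L_k(\langle w_{k,t},u\rangle). \tag{B.1}$$

Since $|e^{ix}-1|\le2|x|^\delta$, we have $L_k(x)\le C|x|^\delta$. For each fixed $\alpha\in(0,1]$, subadditivity and **(C2)** give

$$\sum_{k,t}|\langle w_{k,t},u\rangle|^\alpha\le C_\alpha m\|u\|_\infty^\alpha . \tag{B.2}$$

In particular, $\Lambda(u)\le Cm\|u\|_\infty^\delta$.

*Step 1: the weights.* Define

$$\lambda_k(b)=b^{-2}\,\mathbb EL_k(b\Xi)=\frac1{2b^3}\int L_k(y)e^{-|y|/b}\,dy,\qquad\lambda_k=\lambda_k(s).$$

The two expressions show that

$$0\le\lambda_k(b)\le Cb^{\delta-2},\qquad|\lambda_k'(b)|\le Cb^{\delta-3}. \tag{B.3}$$

We also have $2L_k(x)\ge1-|\varphi_k(x)|^2=\mathbb E(1-\cos x\zeta_k)$. Under **(C3)** and for $b\le1$, it follows that

$$\lambda_k(b)\ge\frac12\,\mathbb E\frac{\zeta_k^2}{1+b^2\zeta_k^2}\ge\lambda_* . \tag{B.4}$$

For bounded $R$, both $\hat\gamma$ and the $\lambda_k$ are bounded, so the stated inequality holds after enlarging $C$. We may therefore assume that $R$ is large.

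*Step 2: removing the truncations.* Let $\gamma_R(h)=\mathbb E_*[\kappa_h\ell(\varphi(u))]$ for $h\in V$, and $\gamma_R(h)=0$ otherwise. If $\|u\|_\infty\le sR$, then

$$\Lambda(u)\le CR^{d+(1-A)\delta}\le CR^{-\delta}\le1.$$

The opposite event has probability at most $me^{-R}$, and on it $1/(2v)\le\|g\|_\infty^2/R^2$. By Cauchy–Schwarz and (B.2), replacing $\ell(\varphi(u))$ by $\Lambda(u)$ changes $\gamma_R(h)$ by at most $\operatorname{poly}(R)e^{-R/2}$.

Removing the indicator from $\kappa_h$ then changes it by at most

$$\operatorname{poly}(R)\int_0^{e^{-R}}v^{\delta/2-1}dv=\operatorname{poly}(R)e^{-\delta R/2}.$$

The resulting integral converges absolutely, so Lemma B.1 can be applied to each term of $\Lambda$. Omitting the terms with $w_{k,t}=0$, we obtain

$$\gamma_R(h)=\sum_{k,t}a_k(t)a_k(t+h)\,\lambda_k(s\|w_{k,t}\|)+O(e^{-cR}),\qquad h\in V. \tag{B.5}$$

*Step 3: the weights are almost constant in $t$.* If $|t|\le R/2$, the window $t+V$ contains $\{|r|\le R/2\}$. Hence $0\le1-\|w_{k,t}\|\le Ce^{-cR}$, and (B.3) gives

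$$|\lambda_k(s\|w_{k,t}\|)-\lambda_k|\le\operatorname{poly}(R)e^{-cR}.$$

If $|t|>R/2$, note that $|a_k(t)|$ and $|a_k(t+h)|$ are both at most $\|w_{k,t}\|\le1$. Since $\delta\le1$, (B.3) gives

$$|a_k(t)a_k(t+h)|\,\big\{\lambda_k(s\|w_{k,t}\|)+\lambda_k\big\}\le Cs^{\delta-2}|a_k(t)|^\delta .$$

The sum of these bounds over $|t|>R/2$ is at most $\operatorname{poly}(R)e^{-cR}$, and so is $\lambda_k\sum_{|h|>R}|\rho_k(h)|$. Summing (B.5) over $h$ yields

$$\Big\|\gamma_R-\sum_k\lambda_k\rho_k\Big\|_1\le Ce^{-c_0R}. \tag{B.6}$$

*Step 4: contamination and sampling.* Let $\hat\varphi_X$ be computed from the clean field. Each altered site belongs to at most $m$ windows, and $|T|\ge N/2^d$. Thus $|\hat\varphi-\hat\varphi_X|\le Cm\epsilon$ everywhere.

For $F=e^{i\langle u,X_V\rangle}$ we have

$$\Delta_{k,-t}^2\le\mathbb E\min\{4,\langle w_{k,t},u\rangle^2\zeta_k^2\}\le C|\langle w_{k,t},u\rangle|^\delta.$$

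Lemma B.2 and (B.2) with $\alpha=\delta/2$ give

$$\|\hat\varphi_X(u)-\varphi(u)\|_{L^2}\le CN^{-1/2}m(1+\|u\|_\infty). \tag{B.7}$$

Finally, $\int_{e^{-R}}^\infty e^{-v}v^{-1}dv\le R+1$ and $s\sqrt m\le C$, so

$$\mathbb E_*\sum_{h\in V}|\kappa_h|(1+\|u\|_\infty)\le Cs^{-2}mR.$$

As $\ell$ is Lipschitz, $\mathbb E\|\hat\gamma-\gamma_R\|_1\le Cs^{-2}m^2R\,\tau\le CR^B\tau$. Together with (B.6), this proves the theorem. $\square$

### *B.3. Proofs of Corollaries 2.1 and 2.2*

Let $E=\|\hat\gamma-\sum_k\lambda_k\rho_k\|_1$. For $K=1$ we have $\lambda_1\ge\lambda_*$, so the denominator of $\hat\rho$ is within $E$ of $\lambda_1$. Hence $\|\hat\rho-\rho_1\|_1\le E(1+\|\rho_1\|_1)/\lambda_*\le CE$.

For Corollary 2.2, the true $(\theta,\lambda)$ is a competitor in (2.4). Therefore $\|\nu(\hat\theta,\hat\lambda)-\nu(\theta,\lambda)\|\le C(E+N^{-1/2})$. By homogeneity and **(C4)**, the left side is at least $\lambda_*\|\hat\theta-\theta\|/M$. Both results follow from (2.3). $\square$

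### *B.4. Proof of Theorem 2.2*

Shifting the data changes neither $|\hat\varphi|$ nor $|\varphi|$, so we may centre the innovations and take $\mu=0$. Then $L_k(x)\le Cx^2$, and $L_k(x)/x^2\to\sigma_k^2/2$ as $x\to0$. Since $\mathbb E\Xi^2=2$, dominated convergence gives $\lambda_k\to\sigma_k^2$.

For $z,z'$ in the unit disc,

$$|\ell(z')-\ell(z)+\operatorname{Re}(z'-z)|\le C|z'-z|\big(|z'-z|+|1-z|\big).$$

This follows from Taylor's formula if $|z'-z|$ and $|1-z|$ are at most $1/4$, and from the Lipschitz bound otherwise.

With finite variances, Lemma B.2 gives $\|\hat\varphi(u)-\varphi(u)\|_{L^2}\le CN^{-1/2}m\|u\|_\infty$. We also have $|1-\varphi(u)|\le Cm\|u\|_\infty^2$. After integration against $|\kappa_h|$, the remainder in the expansion of $\ell(\hat\varphi)-\ell(\varphi)$ has mean at most

$$C\big(N^{-1}m^2+N^{-1/2}m^2s\big)\,\mathbb E_*(1+\|g\|_\infty)^5=o(N^{-1/2}),$$

because $m^2s\le CR^{-d}$ and the last expectation is $O(\log^{5/2}m)$.

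To compute the linear term, apply Lemma B.1 with $\psi=1-\cos$ and $w=x$. Here $G(v)=1-\exp(-s^2v\|x\|^2)$, so

$$\mathbb E_*\big[\kappa_h(1-\cos\langle u,x\rangle)\big]=x_0x_h\,\varpi(x),\qquad\varpi(x)=\int_{e^{-R}}^\infty e^{-v(1+s^2\|x\|^2)}dv .$$

Up to $o_p(N^{-1/2})$, the difference $\hat\gamma(h)-\gamma_R(h)$ is therefore the centred average over $T$ of $X_tX_{t+h}\varpi(X_{t+V})$.

We now remove $\varpi$. It is $s$-Lipschitz, takes values in $[0,1]$, and satisfies $1-\varpi(x)\le e^{-R}+s^2\|x\|^2$. Put $H=X_0X_h\{1-\varpi(X_V)\}$. Since $s^2m\to0$, dominated convergence gives $\|H\|_{L^2}\to0$.

Consider resampling $\xi_{k,-t}$. Let $\alpha_{k,t}=|a_k(t)|+|a_k(t+h)|$, and let $X^\circ$ be the field with this innovation set to zero. Both before and after resampling, $X_0X_h$ is within $C\alpha_{k,t}$ of $X_0^\circ X_h^\circ$ in $L^2$. The change in $\varpi(X_V)$ is at most $s\|w_{k,t}\|$ times a copy of $|\zeta_k|$ that is independent of $X^\circ$. The change in $H$ also has $L^2$ norm at most $2\|H\|_{L^2}$. Hence

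$$\Delta_{k,-t}\le\min\{2\|H\|_{L^2},\,C\alpha_{k,t}\}+Cs\|w_{k,t}\|.$$

The sum over $(k,t)$ tends to zero, because $\alpha_{k,t}$ is summable and $s\sum_t\|w_{k,t}\|\le Csm\to0$. By Lemma B.2, the centred average of the translates of $H$ is $o_p(N^{-1/2})$.

Lemma B.2 also shows that the average of $X_tX_{t+h}$ over $T$ differs from $\tilde\gamma(h)$ by $o_p(N^{-1/2})$. Indeed, only $o(N)$ pairs are omitted, and the correction for the sample mean is $O_p(1/N)$. Combining these facts with (B.6), we get

$$\hat\gamma(h)-\sum_k\lambda_k\rho_k(h)=\tilde\gamma(h)-\sum_k\sigma_k^2\rho_k(h)+o_p(N^{-1/2}),$$

and both sides are $O_p(N^{-1/2})$. For the last claim, expand $\Psi(\hat\gamma)$ around $\sum_k\lambda_k\rho_k$ and $\Psi(\tilde\gamma)$ around $\sum_k\sigma_k^2\rho_k$. For large $N$ the two constant terms are equal, and the two gradients have the same limit. $\square$

### *B.5. Proof of Proposition 2.1*

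We use multilevel Monte Carlo (Giles, 2008). With probability $1/2$, draw $\log v$ uniformly from $[-R,0]$; otherwise draw $v-1$ from the standard exponential law. Draw $g$ as before. The weight $e^{-v}/v$ is at most $2R$ times the resulting density of $v$. The importance-weighted version $\kappa_h'$ of $\kappa_h$ therefore has second moment at most $CR^2s^{-4}$.

Draw sites independently and uniformly from $T$. Let $\hat\varphi_j(u)$ be the average of $e^{i\langle u,Y_{t+V}\rangle}$ over the first $2^j$ of them. Conditionally on the data and on $u$,

$$\mathbb E|\ell(\hat\varphi_j(u))-\ell(\hat\varphi(u))|^2\le e^22^{-j},\qquad\ell(\hat\varphi_0(u))=0.$$

For each $j=1,\ldots,\log_2S$, average $\kappa_h'\{\ell(\hat\varphi_j(u))-\ell(\hat\varphi_{j-1}(u))\}$ over $S2^{-j}$ independent repetitions. Let $\check\gamma(h)$ be the sum of these averages.

The expectations telescope, so the bias is at most $CRs^{-2}S^{-1/2}$. Each level has variance at most $CR^2s^{-4}/S$ and costs $O(Sm)$ operations for all lags together. Summing over the levels and the $m$ lags proves the claim. $\square$

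### *B.6. Proofs of Proposition 3.1 and Theorem 3.1*

**Lemma B.3.** *For each $b>0$ there is $c(b)>0$ with the following property. Let two centred stationary Gaussian fields have spectral densities $f,f'\ge b$, with $\|f-f'\|_\infty\le c(b)(\epsilon+N^{-1/2})$. Then an $\epsilon$-contamination $Y$ of the first field can be coupled with a clean sample $X'$ of the second so that $\mathbb P(Y=X')\ge2/3$.*

*Proof.* Choose a convex combination $f''$ of $f$ and $f'$ with $\|f-f''\|_\infty\le c(b)\epsilon$ and $\|f''-f'\|_\infty\le c(b)N^{-1/2}$. Filter a single Gaussian white noise by $\sqrt{f-b/2}$ and by $\sqrt{f''-b/2}$ to obtain fields $U$ and $U''$. Then $\mathbb E(U_t-U_t'')^2\le c(b)^2\epsilon^2/(2b)$.

Given these fields, couple $X_t\sim\mathcal N(U_t,b/2)$ and $X_t''\sim\mathcal N(U_t'',b/2)$ maximally and independently over $t$. The fields $X$ and $X''$ have spectral densities $f$ and $f''$, and $\mathbb P(X_t\ne X_t'')\le c(b)\epsilon/b$. For small $c(b)$, Markov's inequality shows that they differ at no more than $\epsilon N$ sites with probability at least $5/6$. Put $Y=X''$ on this event and $Y=X$ otherwise.

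Let $\Sigma',\Sigma''$ be the covariance matrices of $X',X''$ on $I$. The eigenvalues of $\Sigma'^{-1}\Sigma''$ are within $c(b)N^{-1/2}/b$ of one, so the Kullback–Leibler divergence is at most $c(b)^2/b^2$. By Pinsker's inequality, for small $c(b)$, we can couple $X'$ to equal $X''$ with probability at least $5/6$. $\square$

Suppose that an estimator is within $r$ of the truth with probability at least $3/4$ under both fields of the lemma. Since $1/4+1/4+1/3<1$, there is an outcome on which $Y=X'$ and the estimate is within $r$ of both true values. These values are then at most $2r$ apart. Taking $x$ to be a small multiple of $\tau$ proves Proposition 3.1.

For Theorem 3.1, write $\gamma_{a,\lambda}=\sum_k\lambda_k\rho_k$, and let $\varrho$ be four times the right side of (2.3). Fix a countable $\ell^1$-dense subset of $\{\gamma_{a,\lambda}:a\in\mathcal A,\ \lambda_k\ge\lambda_*\}$. Let $\hat a$ be the filters of its first element within $2\varrho$ of $\hat\gamma$, with an arbitrary value if there is none.

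With probability at least $3/4$, the true $\gamma_{a,\lambda}$ is within $\varrho$ of $\hat\gamma$. The selected element then exists and is within $3\varrho$ of $\gamma_{a,\lambda}$. Thus

$$\mathcal R(N,\epsilon)\le\sup\big\{D(a,a'):\ \|\gamma_{a,\lambda}-\gamma_{a',\lambda'}\|_1\le3\varrho\ \text{ for some }\lambda_k,\lambda'_k\ge\lambda_*\big\}.$$

Any such pair defines two Gaussian fields whose spectral densities are at least $b=\lambda_*/M$ and differ by at most $3\varrho$. If the constant in $\mathcal L$ is large enough, then

$$3\varrho\le c(b)\mathcal L\tau\le c(b)\big(\mathcal L\epsilon+N'^{-1/2}\big).$$

Lemma B.3, applied with $N'$ and $\mathcal L\epsilon$, gives $D(a,a')\le2\mathcal R_G(N',\mathcal L\epsilon)$. $\square$

### *B.7. Proof of Theorem 3.2*

Let $\theta_0$ be the true parameter. Take $\delta=1$ and $s=R^{-3d}$, where $R>2q$ will be a large constant. Until $R$ is fixed, $C$ and $c$ do not depend on it.

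*Step 1: a compactly supported kernel.* Fix a smooth function $\chi$ that equals $1$ on $[0,4]$ and $0$ on $[5,\infty)$. Let $\pi(g)$ be the standard normal density on $\mathbb R^V$ multiplied by $\chi(\|g\|^2/m)$. For a function $\Phi$ on $\mathbb R^V$, put

$$\Gamma_h[\Phi]=\int_{e^{-R}}^{R}\frac{e^{-v}}{2s^2v}\int\partial_0\partial_h\pi(g)\,\Phi(s\sqrt{2v}\,g)\,dg\,dv,\qquad h\in V,$$

and $\Gamma_h=0$ for $h\notin V$. The function $\pi$ is radial. Rotate $w$ onto a coordinate axis; the derivatives of $\pi$ in the orthogonal directions then integrate to zero. This gives

$$\Gamma_h[L_k(\langle w,\cdot\rangle)]=w_0w_h\,\lambda_k^\circ(\|w\|),\qquad\lambda_k^\circ(b)=b^{-2}\,\Gamma_0[u\mapsto L_k(bu_0)].$$

Here $L_k$ is $C$-Lipschitz and vanishes at zero. Hence $b^2\lambda_k^\circ(b)$ is $\operatorname{poly}(R)$-Lipschitz and $|\lambda_k^\circ(b)|\le\operatorname{poly}(R)/b$.

Without $\chi$ and the limits on $v$, Lemma B.1 would give $\lambda_k(sb)$ in place of $\lambda_k^\circ(b)$. The two integrands differ only where $v<e^{-R}$, $v>R$ or $\|g\|^2>4m$. Therefore $|\lambda_k^\circ(b)-\lambda_k(sb)|\le Ce^{-cR}/b$. By (B.4), for large $R$, we have $\lambda_k^\circ\ge\lambda_*/2$ on $[1/M,M]$.

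*Step 2: the population criterion.* Fix $\theta\in\Theta$ and put $\Delta=\|\theta-\theta_0\|$. The field $P_\theta*X$ has filters $b_k=P_\theta*a_k(\theta_0)$. By **(C2)** and **(C5)**,

$$1/M\le\|b_k\|\le M,\qquad|b_k(t)|\le C\Delta e^{-\beta|t|}\quad\text{for }|t|>q.$$

Let $\varphi^\theta$ be the characteristic function of its window on $V$, and let $w_{k,t}$ now denote the windows of $b_k$. On the support of $\Gamma$, the sum $\Lambda$ in (B.1) is at most $Cms\sqrt{Rm}$, which is below $1$ for large $R$. So, with no remainder,

$$\Gamma_h[\ell\circ\varphi^\theta]=\sum_{k,t}b_k(t)b_k(t+h)\,\lambda_k^\circ(\|w_{k,t}\|),\qquad h\in V.$$

Write $\rho[b](h)=\sum_tb(t)b(t+h)$. For $|t|\le R/2$ we have $0\le\|b_k\|-\|w_{k,t}\|\le C\Delta e^{-cR}$. For $|t|>R/2$, each summand is at most $\operatorname{poly}(R)|b_k(t)|$ in absolute value, whether its weight is $\lambda_k^\circ(\|w_{k,t}\|)$ or $\lambda_k^\circ(\|b_k\|)$. Also, $\sum_{|h|>R}|\rho[b_k](h)|\le C\Delta e^{-cR}$. It follows that

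$$\Big\|\Gamma[\ell\circ\varphi^\theta]-\sum_k\lambda_k^\circ(\|b_k\|)\,\rho[b_k]\Big\|_1\le C\Delta e^{-cR}. \tag{B.8}$$

Define

$$Q(\theta)=\inf_{\lambda\ge0}\Big\|\Gamma[\ell\circ\varphi^\theta]-\sum_k\lambda_k\,\rho[P_\theta*a_k(\theta)]\Big\|.$$

By (B.8), $Q(\theta_0)=0$. The Fourier transforms of $\rho[b_k]$ and $\rho[P_\theta*a_k(\theta)]$ are $f_k(\theta_0)$ and $f_k(\theta)$, multiplied by the same factor, which is at least $M^{-2}$. Parseval's identity, **(C4)** and (B.8) therefore give $Q(\theta)\ge c\Delta-C\Delta e^{-cR}$. Now fix $R$ so large that $Q(\theta)\ge c_1\|\theta-\theta_0\|$ for a constant $c_1>0$.

*Step 3: the estimator.* Define $\hat Q$ in the same way as $Q$, using the empirical characteristic function of $P_\theta*Y$. Let $\hat\theta$ minimize $\hat Q$ to within $N^{-1/2}$. By shift invariance we may take $\mu=0$.

Let $Z(x)$ be the difference between the empirical and true characteristic functions of the clean windows of radius $R+q$. Evaluating the characteristic function of $P_\theta*X$ at $u$ amounts to evaluating that of $X$ at a point $x(\theta,u)$. On the support of $\Gamma$, this point lies in a fixed ball and is Lipschitz in $\theta$. Consequently, for all $\theta$,

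$$|\hat Q(\theta)-Q(\theta)|\le C\big(\epsilon+Z_1+Z_2\|\theta-\theta_0\|\big).$$

Here $Z_1$ is the integral of $|Z(x(\theta_0,u))|$ against the total variation measure of $\Gamma$, and $Z_2$ is the supremum of $\|\nabla Z\|$ over the ball. By (B.7), $\mathbb EZ_1\le CN^{-1/2}$.

The gradient of $x\mapsto e^{i\langle x,y\rangle}$ is Hölder of order $p-1$ with constant $2\|y\|^p$. So $\nabla Z$ is Hölder of the same order, with a random constant of bounded mean. Compare $\nabla Z$ with difference quotients on a grid of mesh $\eta$ that covers the ball, and apply (B.7) at the grid points. This gives

$$\mathbb EZ_2\le C(\eta)N^{-1/2}+C\eta^{p-1}.$$

Hence $\mathbb EZ_2\to0$, uniformly over the model. Finally, $\hat Q(\hat\theta)\le\hat Q(\theta_0)+N^{-1/2}$ implies

$$c_1\|\hat\theta-\theta_0\|\le C\big(\epsilon+Z_1+N^{-1/2}\big)+CZ_2\|\hat\theta-\theta_0\|.$$

For large $N$, we have $CZ_2\le c_1/2$ with probability at least $1-\alpha/2$. Markov's inequality for $Z_1$ completes the proof. $\square$

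### *B.8. Proof of Proposition 4.1*

An AR(1) process with unit variance and coefficient $\theta$ has Haar wavelet variances $(1-\theta)/2$ and $(2+\theta)(1-\theta^2)/8$ at the first two scales. Their ratio, $(1+\theta)(2+\theta)/4$, is strictly increasing on $(-1,1)$.

For independent symmetric $\alpha$-stable data, $W_j$ has the law of $2^{j(1/\alpha-1)}X_0$. Thus $\mathcal S(W_2)^2/\mathcal S(W_1)^2=2^{2/\alpha-2}$, and the fitted coefficient solves

$$(1+\theta)(2+\theta)=2^{2/\alpha}.$$

Every $\theta\in(0,1)$ arises from some $\alpha\in(0,2)$. Now truncate the observations symmetrically at a level that tends to infinity. The laws of $W_1$ and $W_2$ converge weakly to the stable ones, so the fitted coefficient converges to $\theta$. $\square$
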